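# Pluralism Closes Half the Gap: Semi-Cyclic Optimization of Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $T$ training samples arrive in $K$ cycles, each passing through blocks with different distributions. Eichner et al. (2019) showed that a *pluralistic* solution, with one model per block, restores the $O(1/\sqrt T)$ guarantee of i.i.d. sampling. We ask whether it also restores the $O(1/T)$ guarantee that i.i.d. sampling gives for a strongly convex objective. It does not: the minimax error of pluralistic first-order methods is $\Theta(1/T+1/(K\sqrt T))$. This is the geometric mean of the i.i.d. rate and the optimal rate for a single model. The lower bound holds for randomized methods, already with two blocks that essentially share a minimizer. We also find the optimal rate when each block has curvature of its own and, up to the constant in an exponent, when the losses are smooth.

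## 1. Introduction

Curvature makes Stochastic Gradient Descent (SGD) much faster. If the population objective is $\mu$-strongly convex, $T$ i.i.d. samples give error $O(1/(\mu T))$ (Hazan & Kale, 2014; Lacoste-Julien et al., 2012). Only the population objective needs to be curved. A subpopulation that never uses some features has an objective with flat directions, and i.i.d. SGD is unaffected as long as other subpopulations cover them.

In Federated Learning, however, subpopulations take turns over the course of a day. Eichner et al. (2019) modeled this as *block-cyclic* sampling. They proved that it can greatly slow the training of a single model, and that keeping one model per block removes the slowdown for convex Lipschitz losses. Does pluralism remove the slowdown when the population objective is strongly convex?

On a logarithmic scale, it removes exactly half. For 1-Lipschitz losses on a ball of radius of order $1/\mu$, the optimal errors are:

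| Sampling | Output | Optimal error |
|---|---|---|
| i.i.d. | one model | $\frac1{\mu T}$ |
| block-cyclic | one model | $\frac1{\mu T}+\frac1{\mu K^2}$ |
| block-cyclic | one model per block (**this paper**) | $\frac1{\mu T}+\frac1{\mu K\sqrt T}$ |

For example, take $\mu=1$ and $K=T^{1/4}$. The optimal single-model rate and the guarantee of Eichner et al. are then both $T^{-1/2}$. We achieve $T^{-3/4}$ and show that no method gets closer to the i.i.d. rate $T^{-1}$.

To our knowledge, both sides of this result are new. Ding et al. (2020) extend pluralistic averaging to parallel clients. They assume that every block is strongly convex and obtain a rate of order $1/\sqrt T$. Cho et al. (2023) analyze a single model under cyclic participation, for smooth Polyak–Łojasiewicz objectives and many cycles. The lower bounds of Arjevani & Shamir (2015), Woodworth & Srebro (2016) and Woodworth et al. (2020) concern a single model, and are the kind of obstacle that pluralism was designed to avoid. Garber et al. (2020) and Sherman et al. (2021) show that curvature of the average suffices for fast online rates when smooth losses arrive in *random* order.

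Section 3 proves the lower bound, which is our main result. Section 4 matches it with a method that first locates the optimum and only then becomes pluralistic. Section 5 determines how much curvature the individual blocks need in order to close the gap.

## 2. Setup

Let $W=\{w\in\mathbb R^d:\|w\|\le B\}$, and let $\Pi$ be the projection onto $W$. Each loss $f(\cdot,z)$ is convex and 1-Lipschitz on $W$, with a subgradient $\nabla f(w,z)$ of norm at most 1. Given distributions $\mathcal D_1,\dots,\mathcal D_m$, write
$$F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w,z),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad w_\star=\arg\min_W F .$$
We assume that $F$ is $\mu$-strongly convex on $W$. This forces $\mu B\le1$ and implies
$$F(w)-F(w_\star)\ge\tfrac\mu2\|w-w_\star\|^2\qquad(w\in W).\tag{1}$$
If the losses also have $H$-Lipschitz gradients on $W$, we set $\kappa=H/\mu$. The value $\kappa=\infty$ means that no smoothness is assumed.

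Sampling follows Eichner et al. (2019). A cycle presents $n$ samples from each of $\mathcal D_1,\dots,\mathcal D_m$, in that order, and all samples are independent. Thus a cycle has $N=mn$ samples, and $K$ cycles have $T=KN$.

A *method* chooses $w_t\in W$ at step $t$ and observes $f(w_t,z_t)$ and $\nabla f(w_t,z_t)$. It knows the parameters above and may use randomness and unlimited memory and computation. At the end it returns $w^1,\dots,w^m\in W$. Its excess error is
$$\mathcal E=\mathbb E\Big[\frac1m\sum_{i=1}^mF_i(w^i)\Big]-F(w_\star).$$
This can be negative, since a model may specialize to its block.

Our bounds are expressed through the radius
$$\rho_c=\min\Big\{B,\frac1{\mu K}\Big\}e^{-cK/\sqrt\kappa}+\min\Big\{B,\frac1{\mu\sqrt T}\Big\}.\tag{2}$$
It does not depend on $c$ when $\kappa=\infty$. The notation $O,\Omega,\Theta$ hides only universal constants.

## 3. Lower Bounds for Pluralistic Methods

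Suppose a method cannot tell whether $\langle u,w_\star\rangle$ is $R$ or $-R$, for some unit vector $u$. Sampling noise can conceal a slope of order $1/\sqrt T$ along $u$, so guessing wrong should cost $R/\sqrt T$. With i.i.d. data, strong convexity resolves the ambiguity unless $R\lesssim1/(\mu\sqrt T)$. We show that with cyclic data it can persist at the much larger scale $1/(\mu K)$.

There are two difficulties. First, any gain from specialization could cancel the loss. We therefore make one point almost minimize every block. Each block is nearly flat along a subspace through that point, and the curvature of $F$ comes from the small angle between two such subspaces. Second, a randomized method could detect exactly flat directions by probing. We therefore make each block look isotropic until a query has appreciable correlation with a hidden direction.

**Theorem 1.** *Let $m\ge2$, $n,K\ge1$, $\mu B\le1/18$ and $3600\le\kappa\le\infty$. For every method there is a problem, of dimension polynomial in $T$, on which*
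$$\mathcal E=\Omega\big(\rho_{200}/\sqrt T\big).$$

We build on the geometric chain of Nesterov (2004), split into odd and even links as in Arjevani & Shamir (2015). Hiding a chain by a random rotation follows Woodworth & Srebro (2016), and the smoothing in (3) is that of Nesterov (2005).

Fix $\theta\in(0,1/2]$ and put
$$q=1-\theta,\qquad M=8K,\qquad\nu=18\mu,\qquad s=\frac{\theta^2}{2\nu}.$$
Fix also $0<D\le\min\{B,\theta/(8\nu)\}$. Given orthonormal vectors $v_1,\dots,v_M$, define
$$a_j=\frac{v_j+qv_{j+1}}{\sqrt{1+q^2}}\quad(j<M),\qquad a_M=v_M,\qquad w^\circ=\alpha\sum_{j=1}^Mq^{j-1}v_j,$$
where $\alpha>0$ is chosen so that $\|w^\circ\|=D$. Let $b_1=0$ and $b_0=\alpha v_1$. For each parity $p\in\{0,1\}$, the links $a_j$ with $j\equiv p\pmod 2$ are orthonormal, and $w^\circ-b_p$ lies in their span.

For a small $\zeta>0$, let
$$Y_p=\{y:\ \|y\|\le1,\ |\langle a_j,y\rangle|\le\zeta\text{ for all }j\equiv p\},$$
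$$G_p(w)=\max_{y\in Y_p}\Big\{\langle y,w-b_p\rangle-\frac s2\|y\|^2\Big\}.\tag{3}$$
Let $h$ be the convex function with $h(0)=0$ and $h'(t)=\min\{1,(32t/s-1)_+\}$. It vanishes for $t\le s/32$ and has slope 1 for $t\ge s/16$. Finally, set
$$\Phi_p(w)=G_p(w)+h\Big(G_p(w)+\frac\nu2\|w\|^2\Big).$$

**Lemma 1.** *Suppose $\nu B\le1$, $\zeta\sqrt M\le1/2$ and $\varepsilon:=\zeta\sqrt M D\le s/64$. Then:*

*(a) $\Phi_p$ is convex and nonnegative, and $\Phi_p(w^\circ)\le\varepsilon$.*

*(b) On $W$, $\Phi_p$ is 3-Lipschitz and has a $(131/s)$-Lipschitz gradient.*

*(c) $\Phi_0+\Phi_1$ is $\nu$-strongly convex.*

*Proof.* The function $G_p$ is convex and nonnegative. Its gradient is the maximizer in (3), which is the projection of $x=(w-b_p)/s$ onto $Y_p$. Hence $G_p$ is 1-Lipschitz with a $(1/s)$-Lipschitz gradient.

(a) Convexity and nonnegativity follow because $h$ is convex, nondecreasing and nonnegative. Since $w^\circ-b_p$ is in the span of the links of parity $p$ and has norm at most $D$,
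$$G_p(w^\circ)\le\zeta\sum_{j\equiv p}|\langle a_j,w^\circ-b_p\rangle|\le\varepsilon .$$
Also $\nu D^2/2\le s/64$, so the $h$ term vanishes at $w^\circ$.

(b) The argument of $h$ is 2-Lipschitz on $W$, which gives the first claim. The gradient of $\Phi_p$ has Lipschitz constant at most $1/s+(1/s+\nu)+4\cdot32/s\le131/s$.

(c) Let $P_p$ project onto the orthogonal complement of the links of parity $p$. If $\|P_px\|\ge1/2$, the choice $y=P_px/(2\|P_px\|)$ shows that $G_p(w)\ge s/8$. So $\|P_px\|<1/2$ on the open set $\{G_p<s/8\}$.

On that set, the maximizer of (3) without the ball constraint has squared norm at most $1/4+M\zeta^2<1$. The ball constraint is therefore inactive, and the maximization separates:
$$G_p(w)=\frac{\|P_p(w-b_p)\|^2}{2s}+\sum_{j\equiv p}\max_{|t|\le\zeta}\Big\{t\langle a_j,w-b_p\rangle-\frac s2t^2\Big\}.$$
The sum is convex in $w$.

Write an arbitrary vector as $w=w_\perp+\sum_jc_jv_j$, with $w_\perp$ orthogonal to all the $v_j$, and put $c_0=0$. Then
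$$\begin{aligned}
\|P_0w\|^2+\|P_1w\|^2&=2\|w_\perp\|^2+c_1^2+\sum_{j=2}^M\frac{(c_j-qc_{j-1})^2}{1+q^2}\\
&\ge2\|w_\perp\|^2+\frac12\sum_{j=1}^M(c_j-qc_{j-1})^2\ \ge\ \frac{\theta^2}2\|w\|^2 .
\end{aligned}$$
The last step is the triangle inequality in $\mathbb R^M$. Thus $\Phi_0+\Phi_1$ has curvature at least $\theta^2/(2s)=\nu$ on $\{G_0<s/8\}\cap\{G_1<s/8\}$.

On $\{G_p>s/16\}$ we have $\Phi_p=2G_p+\frac\nu2\|w\|^2-\text{const}$, which again gives curvature $\nu$. These three open sets cover $\mathbb R^d$. Hence $\Phi_0+\Phi_1-\frac\nu2\|w\|^2$ is locally convex everywhere, and so it is convex. ∎

*Proof of Theorem 1.* We use the standard two-point testing argument (see Agarwal et al., 2012). Let $\sigma$ be a uniform sign and let $\delta=1/(4\sqrt T)$. Given $\sigma$, let $\xi_1,\dots,\xi_T$ be independent signs with mean $\sigma\delta$. The KL divergence between the two possible laws of the sequence is at most $4T\delta^2$, so their total variation distance is below $1/2$. Every real statistic $X$ computed from the $\xi_t$ and independent randomness therefore satisfies
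$$\Pr(\sigma X\le0)\ge1/4.\tag{4}$$

**The second term of (2).** In dimension one, give every block the loss $\mu w^2/2-\xi w/4$. With $R_0=\min\{B,\delta/(4\mu)\}$ we have $F(\sigma R_0)\le-\delta R_0/8$, whereas $F(w)\ge0$ if $\sigma w\le0$. The blocks are identical, so no output has negative excess. By (4), the average of $\mathcal E$ over $\sigma$ is at least
$$\delta R_0/32=\Omega\big(\min\{B,1/(\mu\sqrt T)\}/\sqrt T\big).\tag{5}$$

**The instance for the first term.** Take
$$\theta=\max\Big\{\frac1{2K},\frac{30}{\sqrt\kappa}\Big\},\qquad D=\min\Big\{B,\frac\theta{8\nu}\Big\},\qquad R=\frac{Dq^{4K}}{\sqrt{1+q^{8K}}}.$$
Since $1-\theta\ge4^{-\theta}$ for $\theta\le1/2$,
$$R\ge\frac D{23}e^{-200K/\sqrt\kappa},\qquad D\ge\min\Big\{B,\frac1{288\mu K}\Big\}.\tag{6}$$
It suffices to prove a lower bound of $\Omega(R/\sqrt T)$. If $R<1/(\mu\sqrt T)$, this follows from (5), because $R\le B$. So assume $R\ge1/(\mu\sqrt T)$. Let $\zeta$ be the largest value that satisfies the hypotheses of Lemma 1 and $\varepsilon\le R/(100\sqrt T)$.

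Draw a uniformly random orthonormal family $e_1,\dots,e_M$ in $\mathbb R^d$, independently of $\sigma$ and the $\xi_t$. Set
$$v_j=e_j\quad(j\le2K),\qquad v_j=\sigma e_j\quad(j>2K).$$
Let $u$ be the unit vector in the direction of $\sum_{j>4K}q^je_j$. Then $\langle u,w^\circ\rangle=\sigma R$.

Assign parity 1 to the first $\lceil m/2\rceil$ blocks and parity 0 to the others. A sample is a pair $z_t=(p,\xi_t)$, where $p$ is the parity of the current block. Its loss is
$$f(w,(p,\xi))=\frac16\Phi_p(w)+\frac\gamma2\langle u,w\rangle^2-\frac\xi4\langle u,w\rangle,\qquad\gamma=\frac\delta{4R}\le\frac\mu{16}.\tag{7}$$

By Lemma 1, this loss is convex and its Lipschitz constant on $W$ is at most $3/4+\gamma B\le1$. Its gradient has Lipschitz constant at most $786\mu/\theta^2+\gamma\le\kappa\mu$. Each parity occupies at least a third of the blocks, so $F$ has curvature at least $\nu/18=\mu$. The problem is thus admissible.

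A block of parity $p$ has objective
$$F_i(w)=\frac16\Phi_p(w)+\frac\gamma2(\langle u,w\rangle-\sigma R)^2-\frac{\gamma R^2}2 .$$
Hence, for every $i$ and $w$,
$$F_i(w)-F_i(w^\circ)\ge\frac\gamma2(\langle u,w\rangle-\sigma R)^2-\frac\varepsilon6.\tag{8}$$

**The chain does not reveal $\sigma$.** The constraints in (3) are symmetric, so $\sigma$ enters the functions $\Phi_p$ only through the link $a_{2K}$. A method can approach this link from either side, and we show that it does not arrive in time.

Divide the run into half-cycles $r=1,\dots,2K$, so that half-cycle $r$ has parity $p\equiv r$. Let
$$I_r=\{r,\dots,4K+1-r\},\qquad E_r=\operatorname{span}\{e_j:j\in I_r\}.$$
The sets $I_r$ decrease and all contain $2K$. Each $I_r$ is a union of pairs $\{j,j+1\}$ with $j\equiv r$.

Define the *truncated loss* for half-cycle $r$ by deleting from $Y_p$ the constraints with $j\in I_r$. The remaining links, and also $b_p$ and $u$, are orthogonal to $E_r$. For a given sample, the truncated loss depends only on $(e_j)_{j\notin I_r}$, and not on $\sigma$.

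Call a query $w$ in half-cycle $r$ *quiet* if $|\langle e_j,w\rangle|\le\zeta s/2$ for all $j\in I_r$. We claim that the true and truncated losses agree near a quiet query.

To see this, let $y$ be the maximizer of the truncated version of (3). The KKT conditions say that $(w-b_p)/s-(1+\beta)y$ is a combination of the remaining links, for some $\beta\ge0$. Each deleted link is orthogonal to those links and to $b_p$, so it satisfies
$$|\langle a_j,y\rangle|=\frac{|\langle a_j,w\rangle|}{s(1+\beta)}\le\frac{\zeta}{\sqrt2}<\zeta .$$
Thus $y\in Y_p$. By continuity the same holds near $w$, which proves the claim.

Now run the method against the truncated losses. A query in half-cycle $r$ is a function of the method's random seed, the $\xi_t$ and $(e_j)_{j\notin I_r}$. Given these, each $e_j$ with $j\in I_r$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. So $\mathbb E\langle e_j,w\rangle^2\le B^2/(d-M)$. By Markov's inequality, the probability that some query is not quiet is at most
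$$\frac{4TMB^2}{\zeta^2s^2(d-M)}.$$
Choose $d$ to make this at most $1/8$. A polynomial in $T$ suffices, since $B/s\le8K^2$ and $D/R\le\sqrt T$.

If all queries of the truncated run are quiet, induction on $t$ shows that the true run, with the same seed and samples, coincides with it.

**Conclusion.** In the truncated run, $\langle u,w^i\rangle$ is a statistic of the kind in (4). In the true run, therefore, $\Pr(\sigma\langle u,w^i\rangle\le0)\ge1/8$ for each $i$. Using (8) and $F(w_\star)\le F(w^\circ)$, the average of $\mathcal E$ over the random instance is at least
$$\frac{\gamma R^2}{16}-\frac\varepsilon6\ge\frac R{256\sqrt T}-\frac R{600\sqrt T}\ge\frac R{512\sqrt T}.\tag{9}$$
Some fixed instance does at least as badly as this average. ∎

With a larger $d$, the proof allows any bounded number of queries to each sample during its block. It also allows prox queries over $W$. We count the prox point of the truncated loss as an additional query. If it is quiet, it is a local, hence global, minimizer of the true prox problem.

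## 4. Localized Pluralistic Averaging

Theorem 1 suggests that the pluralistic error is governed by how closely $w_\star$ can be located. Pluralistic averaging, started at distance $R$ from $w_\star$, has error $R/\sqrt T$. We therefore spend half of the cycles on finding a good common starting point.

**Theorem 2.** *For all $m,n,K\ge1$ and $1\le\kappa\le\infty$, there is a method with*
$$\mathcal E=O\big(\rho_{1/200}/\sqrt T\big).$$

We need two single-model subroutines. Each starts from a random point $x\in W$, independent of future samples, with $\mathbb E\|x-w_\star\|^2\le R^2$ for a known $R$. Each runs for $\tau$ cycles and returns a point $x'\in W$.

**Lemma 2.** *There is such a subroutine with*
$$\mathbb EF(x')-F(w_\star)\le\frac R\tau+\frac{2R}{\sqrt{\tau N}}.$$

**Lemma 3.** *For $H$-smooth losses, there is such a subroutine with*
$$\mathbb EF(x')-F(w_\star)\le\frac{4HR^2}{\tau^2}+\frac{3R}{\sqrt{\tau N}}.$$

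Lemma 2 adapts consensus ADMM (Boyd et al., 2011; He & Yuan, 2012) with linearized stochastic steps (Ouyang et al., 2013). It resembles communication sliding (Lan et al., 2017), except that one SGD iterate passes through all the subproblems, which avoids a loss depending on $m$. Lemma 3 is Lan's (2012) accelerated SGD, with each cycle used as a minibatch. Both are proved in Appendix A. We combine them by restarting, as in Ghadimi & Lan (2013) and Hazan & Kale (2014).

*Proof of Theorem 2.* For $R\le B$, define
$$\tau_1(R)=\min\Big\{\frac{16}{\mu R},8\sqrt\kappa\Big\},\qquad\tau_2(R)=\frac{2304}{\mu^2R^2N},\qquad\tau(R)=\lceil\tau_1(R)+\tau_2(R)\rceil .$$
Run the subroutine corresponding to the smaller entry of $\tau_1$ for $\tau(R)$ cycles. Its expected error is at most $\mu R^2/8$, so (1) gives $\mathbb E\|x'-w_\star\|^2\le(R/2)^2$.

Start from $0$ and apply this step with $R_j=2^{-j}B$ for $j=0,\dots,S-1$. Here $S\ge0$ is the largest number of stages that fit into $K/2$ cycles. The resulting point $x$ satisfies $\mathbb E\|x-w_\star\|^2\le R_S^2$.

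Since $\tau_1\ge1$, we have $\tau\le2\tau_1+\tau_2$. By the maximality of $S$, one of two cases holds.

* **Case 1:** $\sum_{j\le S}\tau_2(R_j)>K/4$. The sum is at most $\frac43\tau_2(R_S)$, so $R_S\le\min\{B,111/(\mu\sqrt T)\}$.
* **Case 2:** $\sum_{j\le S}\tau_1(R_j)>K/8$. The indices with $R_j\ge512/(\mu K)$ contribute at most $K/16$. The remaining indices thus form a nonempty final segment of length at least $K/(128\sqrt\kappa)$. Therefore
$$R_S\le2\min\Big\{B,\frac{512}{\mu K}\Big\}\,2^{-K/(128\sqrt\kappa)}.$$

In both cases $R_S=O(\rho_{1/200})$.

The remaining cycles contain $T'\ge T/2$ samples, and on them we apply the pluralistic averaging of Eichner et al. (2019). Start from $x$ and run $w_{t+1}=\Pi(w_t-\eta\nabla f(w_t,z_t))$ with $\eta=R_S/\sqrt{T'}$. Let $w^i$ be the mean of the iterates of this phase that were queried in block $i$. The regret bound of online gradient descent (Zinkevich, 2003) gives
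$$\sum_t\big(f(w_t,z_t)-f(w_\star,z_t)\big)\le\frac{\|x-w_\star\|^2}{2\eta}+\frac{\eta T'}2 .$$
Take expectations, divide by $T'$, and apply Jensen's inequality within each block. This yields $\mathcal E\le R_S/\sqrt{T'}$. ∎

**Corollary 1.** *Let $m\ge2$ and $B=1/(18\mu)$.*

*(a) Without smoothness, the minimax excess error is*
$$\Theta\Big(\frac1{\mu T}+\frac1{\mu K\sqrt T}\Big).$$
*Among methods restricted to $w^1=\dots=w^m$, it is $\Theta\big(\frac1{\mu T}+\frac1{\mu K^2}\big)$.*

*(b) For $\kappa\ge3600$, the number of cycles that is necessary and sufficient for $\mathcal E=O(1/(\mu T))$ is*
$$K=\Theta\Big(\sqrt\kappa\,\log\big(1+\sqrt{T/\kappa}\big)\Big),$$
*which is read as $\Theta(\sqrt T)$ when $\kappa=\infty$.*

*Proof.* The first claim combines Theorems 1 and 2.

For the single-model upper bound, replace the final phase above by Lemma 2. The single-model lower bound is essentially known (Woodworth & Srebro, 2016), and it also follows from our instance, where $R=\Theta(1/(\mu K))$. If $R<1/(\mu\sqrt T)$, then (5) suffices. Otherwise (8) gives $F(w^\circ)-F(w_\star)\le\varepsilon\le\mu R^2/100$, so $\|w^\circ-w_\star\|\le R/7$ by (1). With probability at least $1/8$ the output is at distance at least $R$ from $w^\circ$. By (1), its expected error is $\Omega(\mu R^2)$.

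For (b), put $x=K/\sqrt\kappa$ and $y=\sqrt{T/\kappa}$. The condition $\rho_c=O(1/(\mu\sqrt T))$ is equivalent to $xe^{cx}=\Omega(y)$. For either value of $c$, its threshold is $x=\Theta(\log(1+y))$. The case $\kappa=\infty$ follows from (a). ∎

In particular, without smoothness, pluralism improves the error whenever $K\ll\sqrt T$, but it needs the same order of cycles as a single model to reach the i.i.d. rate.

## 5. Curvature Within Blocks

The lower bound relies on blocks that are nearly flat in some directions. Now suppose that every $F_i$ is $\lambda$-strongly convex, where $0<\lambda\le\mu$. For instance, $\lambda$ could be a regularization parameter, while $\mu$ also includes the curvature supplied by the data.

**Theorem 3.** *Let $m,K\ge2$, $\mu B\le1/18$ and $\kappa=\infty$. Under this additional assumption, the minimax excess error is*
$$\Theta\left(\min\Big\{\frac B{\sqrt T},\ \frac1{\lambda T},\ \frac1{\mu T}+\frac1{\mu K\sqrt T}\Big\}\right).$$

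*Proof.* **Upper bound.** Theorem 2 gives the first and third entries. For the second, we modify the linear weights of Lacoste-Julien et al. (2012) so that all blocks receive equal total weight.

Let $\omega_t=t$ in the first $K-1$ cycles. At position $\ell\in\{1,\dots,N\}$ of the last cycle, let $\omega_t=(K-1)(N+1-\ell)$. Write $A_t=\sum_{t'\le t}\omega_{t'}$. Then $\omega_t^2\le2A_t$ for all $t$. Every position has the same total weight over the $K$ cycles, namely
$$\tfrac12N(K-1)(K-2)+(K-1)(N+1)\ge NK^2/4 .$$
In particular, $A_T\ge T^2/4$.

Run projected SGD with step sizes $\omega_t/(\lambda A_t)$, and put $d_t=\mathbb E\|w_t-w_\star\|^2$. For $t$ in block $i$, expanding the update and using the strong convexity of $F_i$ gives
$$\omega_t\,\mathbb E[F_i(w_t)-F_i(w_\star)]\le\frac\lambda2(A_{t-1}d_t-A_td_{t+1})+\frac{\omega_t^2}{2\lambda A_t}.$$
The right-hand sides sum to at most $T/\lambda$. Return the $\omega$-weighted mean of the iterates of each block. Since the blocks have equal weight, Jensen's inequality gives $\mathcal E\le T/(\lambda A_T)\le4/(\lambda T)$.

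**Lower bound.** The instance behind (5) is already admissible. In the chain instance, take
$$D=\min\Big\{B,\frac\theta{8\nu},\frac{10^{-5}}{\lambda\sqrt T}\Big\}$$
and add $\frac\lambda2\|w\|^2$ to (7). We still have $R\ge D/23$, and as before we may assume $R\ge1/(\mu\sqrt T)$.

The loss remains 1-Lipschitz, and the added term does not involve $\sigma$ or the $e_j$. It lowers the bound (9) by at most $\lambda D^2/2\le R/(1024\sqrt T)$. Hence $\mathcal E=\Omega(D/\sqrt T)$, which together with (5) proves the claim. ∎

For $B$ of order $1/\mu$, cyclic sampling thus costs a factor of order $\min\{\mu/\lambda,\ 1+\sqrt{mn/K}\}$ relative to i.i.d. sampling.

## 6. Summary

Under strong convexity, the optimal pluralistic error is the radius to which $K$ cycles can locate the optimum, divided by $\sqrt T$. A single model pays $\mu$ times the square of that radius. Pluralism therefore helps, but it cannot replace the mixing of data, even when the blocks essentially agree on the best model.

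Our lower bound is for high dimension and for methods that cannot query a sample after its block ends; a learner that stores raw data can simply shuffle it. In the smooth case, our bounds determine the required number of cycles up to a constant factor, but their exponents have different constants. We have not addressed adaptation to unknown $\mu$ and $H$, or the case $K=1$ of Theorem 3.

## A. Deferred Proofs from Section 4

*Proof of Lemma 2.* Index the steps by $t=(k-1)N+\ell$, where $k\le\tau$ is the cycle and $\ell\le N$ is the position. Let $F_{(\ell)}$ be the objective of the block containing position $\ell$, and let $\operatorname{avg}$ denote the mean over $\ell$. Set $\beta=1/R$ and $\eta=R/(2\sqrt{\tau N})$.

Initialize $w_1=x_1=x$ and $y_{1,\ell}=0$. With $g_t=\nabla f(w_t,z_t)$, update
$$u_{k,\ell}=w_{t+1}=\arg\min_{w\in W}\Big\{\langle g_t+y_{k,\ell},w\rangle+\frac\beta2\|w-x_k\|^2+\frac1{2\eta}\|w-w_t\|^2\Big\}.$$
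At the end of cycle $k$, set
$$x_{k+1}=\operatorname{avg}u_{k,\ell},\qquad y_{k+1,\ell}=y_{k,\ell}+\beta(u_{k,\ell}-x_{k+1}).$$
Note that $\operatorname{avg}y_{k,\ell}=0$ for all $k$. Let $\bar u_\ell=\frac1\tau\sum_ku_{k,\ell}$, and return $x'=\operatorname{avg}\bar u_\ell$.

Put $\Delta_t=\|w_{t+1}-w_t\|$ and $Q_{k,\ell}=\langle y_{k,\ell}+\beta(u_{k,\ell}-x_k),\,u_{k,\ell}-w_\star\rangle$. Optimality of the update gives
$$\langle g_t,w_{t+1}-w_\star\rangle+Q_{k,\ell}\le\frac{\|w_t-w_\star\|^2-\|w_{t+1}-w_\star\|^2-\Delta_t^2}{2\eta}.$$
By convexity, the Lipschitz bound, and the independence of $w_t$ and $z_t$,
$$\mathbb E[F_{(\ell)}(w_{t+1})-F_{(\ell)}(w_\star)]\le\mathbb E[\langle g_t,w_t-w_\star\rangle+\Delta_t]\le\mathbb E[\langle g_t,w_{t+1}-w_\star\rangle+2\Delta_t].$$
Since $2\Delta-\Delta^2/(2\eta)\le2\eta$, it follows that
$$\mathbb E[F_{(\ell)}(u_{k,\ell})-F_{(\ell)}(w_\star)+Q_{k,\ell}]\le\frac{\mathbb E\|w_t-w_\star\|^2-\mathbb E\|w_{t+1}-w_\star\|^2}{2\eta}+2\eta.\tag{10}$$

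The first vector in $Q_{k,\ell}$ equals $y_{k+1,\ell}+\beta(x_{k+1}-x_k)$. Using $\operatorname{avg}y_{k+1,\ell}=0$, we get
$$\begin{aligned}
\operatorname{avg}Q_{k,\ell}&=\tfrac1\beta\operatorname{avg}\langle y_{k+1,\ell},y_{k+1,\ell}-y_{k,\ell}\rangle+\beta\langle x_{k+1}-x_k,x_{k+1}-w_\star\rangle\\
&\ge\tfrac1{2\beta}\operatorname{avg}\big(\|y_{k+1,\ell}\|^2-\|y_{k,\ell}\|^2\big)+\tfrac\beta2\big(\|x_{k+1}-w_\star\|^2-\|x_k-w_\star\|^2\big).
\end{aligned}$$
Average (10) over $k$ and $\ell$, telescope, and apply Jensen's inequality. Since $y_{\tau+1,\ell}=\beta\tau(\bar u_\ell-x')$, we obtain
$$\mathbb E\operatorname{avg}\Big[F_{(\ell)}(\bar u_\ell)+\frac{\beta\tau}2\|\bar u_\ell-x'\|^2\Big]-F(w_\star)\le\frac{R^2}{2\eta\tau N}+2\eta+\frac{\beta R^2}{2\tau}.$$
Finally,
$$F_{(\ell)}(x')\le F_{(\ell)}(\bar u_\ell)+\|\bar u_\ell-x'\|\le F_{(\ell)}(\bar u_\ell)+\frac{\beta\tau}2\|\bar u_\ell-x'\|^2+\frac1{2\beta\tau}.$$
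Substituting the values of $\beta$ and $\eta$ proves the lemma. ∎

*Proof of Lemma 3.* Let $A_k=k(k+1)/2$, $x_0=u_0=x$ and $\eta=\min\{1/(4H),R\sqrt N/\tau^{3/2}\}$. In cycle $k$, query every sample at
$$y_k=(A_{k-1}x_{k-1}+ku_{k-1})/A_k,$$
and let $g_k$ be the mean of the $N$ gradients. Given the past, $\chi_k=g_k-\nabla F(y_k)$ has mean zero and second moment at most $1/N$. Update
$$u_k=\Pi(u_{k-1}-\eta kg_k),\qquad x_k=(A_{k-1}x_{k-1}+ku_k)/A_k,$$
and return $x'=x_\tau$.

Write $\Gamma_k=A_k(F(x_k)-F(w_\star))$ and $\Delta_k=\|u_k-u_{k-1}\|$. Smoothness and convexity at $y_k$, together with $k^2\le2A_k$, give
$$\Gamma_k\le\Gamma_{k-1}+k\langle g_k-\chi_k,u_k-w_\star\rangle+H\Delta_k^2 .$$
The projection step and Young's inequality give, respectively,
$$k\langle g_k,u_k-w_\star\rangle\le\frac{\|u_{k-1}-w_\star\|^2-\|u_k-w_\star\|^2-\Delta_k^2}{2\eta},$$
$$-k\langle\chi_k,u_k-w_\star\rangle\le-k\langle\chi_k,u_{k-1}-w_\star\rangle+\eta k^2\|\chi_k\|^2+\frac{\Delta_k^2}{4\eta}.$$
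The term $\langle\chi_k,u_{k-1}-w_\star\rangle$ has mean zero. The $\Delta_k^2$ terms have a nonpositive sum because $H\le1/(4\eta)$. Summing over $k$ gives $\mathbb E\Gamma_\tau\le R^2/(2\eta)+\eta\tau^3/N$. Since $A_\tau\ge\tau^2/2$,
$$\mathbb EF(x')-F(w_\star)\le\frac{R^2}{\eta\tau^2}+\frac{2\eta\tau}N\le\frac{4HR^2}{\tau^2}+\frac{3R}{\sqrt{\tau N}}.\qquad∎$$
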